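\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\so}{\succcurlyeq_{\rm so}}
\newcommand{\ssd}{\succcurlyeq_{\rm ssd}}

\title{Gaussian-Dirichlet Posterior Dominance for Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the posterior value of a policy in a Markov decision process with independent Dirichlet transitions and total reward in $[0,1]$.
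We prove that, for every data set, this posterior is bounded above and below by explicit Gaussians in the second-order sense.
The process may contain cycles, and episodes may be arbitrarily long.
The variance depends only on how well the data cover the policy, and the constants are sharp.
Cycles shift the posterior mean away from the certainty-equivalent value.
We identify the unique prior that removes this shift.
It is conjugate, and under it the outcome distribution of the whole process is dominated in convex order by a single Dirichlet vector.
\end{abstract}

\section{Introduction}

Fix a policy in a finite Markov decision process (MDP) whose episodes earn a total reward in $[0,1]$.
Suppose that the transition probabilities $P(x,\cdot)$ out of the state-action pairs $x$ are independent Dirichlet vectors, and write $\alpha(x)$ for the sum of the parameters at $x$.
A prior of this form yields a posterior of this form after any history.
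Let $V$ be the value of the policy under $P$.
Let $\bar V$ be its value in the mean model $\Exp[P]$, and let $\bar d(x)$ be the expected number of visits to $x$ per episode in that model.
Set
\begin{equation}
\label{eq: coverage}
\rho(x)=\frac{\bar d(x)}{\alpha(x)},\qquad
n=\frac{1}{\max_x\rho(x)},\qquad
\beta=\frac14\sum_{x\text{ on a cycle}}\rho(x).
\end{equation}

Our main result is that, for all values of the parameters,
\begin{equation}
\label{eq: main}
N\Big(\bar V+\beta,\ \frac1{4n}\Big)\ \so\ V\ \ssd\ N\Big(\bar V-\beta,\ \frac1{4n}\Big).
\end{equation}
Here $\so$ is stochastic optimism and $\ssd$ is second-order stochastic dominance.
The number $n$ is an effective count of episodes.
If the parameters are the transition counts of $K$ episodes of a deterministic policy, then $n=K$ for that policy, however long the episodes were.
Apart from the shift $\beta$, the value therefore obeys the same Gaussian bound as the mean of a bandit arm pulled $n$ times.

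For episodes of one step, \eqref{eq: main} is the theorem of \citet{ovr17a}, with a quarter of the variance and no lower bound on $\alpha$.
The sharp sub-Gaussian constant in that case is due to \citet{marchal17}.
Both results concern $P^\top v$ for a fixed vector $v$.
In reinforcement learning $v$ is a value function, and \citet{ovr17b} single out the two difficulties that follow.
First, one-step bounds accumulate over the horizon.
Backward induction as in \citet{osband19} gives a variance of order $\sum_x\bar d(x)^2/\alpha(x)$, which is $H/K$ for $K$ on-policy episodes of length $H$.
Second, if states can be revisited, then $v$ depends on the row that multiplies it.
Taking the worst case over $v$ then costs a factor $\sqrt S$ with $S$ states \citep{qian20}.
For a given policy, \eqref{eq: main} overcomes both difficulties.

Other work on posterior values gives recursions for the variance in acyclic models \citep{odonoghue18,luis23}.
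With cycles, \citet{mannor07} give second-order approximations to the bias and variance of estimated values.
Frequentist analyses of the plug-in value attain the right dependence on the horizon up to logarithmic factors \citep{azar13,li20,ren21}.
\citet{goo26} obtain the minimax leading term for the Bayesian regret of posterior sampling, which is an average over data sets.
The closest exact result comes from random walks in random environment.
When the parameters form a flow, as on-policy counts do, time reversal shows that the exit distribution is Dirichlet \citep{sabot11,st11}.
We know of no earlier ordering that holds for arbitrary parameters without a loss in the horizon.

We prove two further theorems.
Theorem \ref{thm: path} replaces $\max_x\rho(x)$ by the expected maximum of $\rho$ along one episode, and shows that this is the right variance on trees.
Theorem \ref{thm: forest} finds the unique prior for which $\bar V$ is always the posterior mean, and proves \eqref{eq: main} for it with no shift.

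The policy in these results may depend on the data in any way.
We reach the unknown optimal policy only through its entropy (Corollary \ref{cor: policy}), and we claim no new bound on cumulative regret.
Distinct states must have independent rows.
This covers discounted, goal-reaching and time-inhomogeneous problems, but not a fixed horizon with one kernel shared across time steps.
Example \ref{ex: shared} shows that \eqref{eq: main} can fail when rows are shared.

\section{Stochastic dominance and Dirichlet chains}

This section fixes the orderings, gives a criterion for verifying them, and defines the model.

\begin{definition}[Second-order dominance and stochastic optimism]
Let $X$ and $Y$ be integrable random variables.
We write $X\ssd Y$ if $\Exp[u(X)]\ge\Exp[u(Y)]$ for every concave non-decreasing $u$.
We write $X\so Y$ if the same holds for every convex non-decreasing $u$.
\end{definition}

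It is standard that $X\so Y$ is equivalent to $-Y\ssd-X$, and also to $\Exp[(X-t)_+]\ge\Exp[(Y-t)_+]$ for all $t$.
The next criterion is a one-sided version of comparison by Stein kernels \citep{nourdin09,saumard19}.

\begin{proposition}[A criterion for dominance]
\label{prop: criterion}
Let $X$ take values in $[0,1]$, and let $m\in\Real$ and $n>0$.
Suppose that for every smooth, non-negative and non-decreasing $g$,
\begin{equation}
\label{eq: criterion}
\Exp[(X-m)g(X)]\le\frac1n\,\Exp[X(1-X)g'(X)].
\end{equation}
Then $N(m,\frac1{4n})\so X$. If $0<m<1$, then also ${\rm Beta}(nm,n(1-m))\so X$.
\end{proposition}

\begin{proof}
Let $Y$ have one of these two laws, with density $f$.
In the Gaussian case put $I=\Real$ and $s(t)=1/(4n)$.
In the Beta case put $I=(0,1)$ and $s(t)=t(1-t)/n$.
In both cases $(sf)'=-(t-m)f$, so
$$\Exp[(Y-m)\Ind\{Y>t\}]=s(t)f(t)\qquad\text{for }t\in I.$$
In \eqref{eq: criterion}, take $g(x)=\int_{-\infty}^x\varphi$ for a smooth $\varphi\ge0$ with compact support in $I$.
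As $\varphi$ is arbitrary, we obtain an inequality between measures on $I$:
$$\Exp[(X-m)\Ind\{X>t\}]\,dt\le s(t)\,\Prob(X\in dt).$$
Let $\psi(t)=\Exp[(X-t)_+]-\Exp[(Y-t)_+]$. Its right derivative is $\psi'(t)=\Prob(Y>t)-\Prob(X>t)$.
Subtracting the two displays gives
\begin{equation}
\label{eq: maxprinciple}
s(t)\,d\psi'(t)\ \ge\ \big(\psi(t)-(t-m)\psi'(t)\big)\,dt .
\end{equation}

The function $\psi$ tends to $0$ at the right end of $I$.
At the left end it tends to $\Exp[X]-m$, which is at most $0$ by \eqref{eq: criterion} with $g=1$.
If $\psi$ is positive anywhere, it therefore has a positive maximum at some $t_0\in I$.
Since $\psi'$ can only jump upwards, it is continuous at $t_0$ and vanishes there.
Then \eqref{eq: maxprinciple} makes $\psi$ strictly convex near $t_0$, a contradiction. Hence $\psi\le0$.
\end{proof}

\begin{definition}[Dirichlet chain]
\label{def: chain}
Consider a finite directed graph with non-terminal states $\Xc$, terminal states $\Tc$ and a start state $x_0\in\Xc$.
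No edge leaves $\Tc$, and every state lies on a walk from $x_0$ to $\Tc$.
Each edge carries a known reward $r(x,y)$, and every walk from $x_0$ to $\Tc$ has total reward in $[0,1]$.
Each $x\in\Xc$ has a row $P(x,\cdot)$ of positive transition probabilities on its outgoing edges.
A row is either known or distributed as ${\rm Dirichlet}(\alpha(x,\cdot))$, and the rows are independent.
\end{definition}

For an unknown row we set $\alpha(x)=\sum_y\alpha(x,y)$ and $\bar P(x,y)=\alpha(x,y)/\alpha(x)$.
For a known row we set $\alpha(x)=\infty$ and $\bar P(x,\cdot)=P(x,\cdot)$.
Let $v(x)$ be the expected total reward from $x$ under $P$, with $v=0$ on $\Tc$, and let $V=v(x_0)$.
Let $P_\Xc$ be the restriction of $P$ to $\Xc\times\Xc$ and put $G=(I-P_\Xc)^{-1}$.
Thus $G(z,x)$ is the expected number of visits to $x$ from $z$, which we take to be $0$ for $z\in\Tc$.
Put $d(x)=G(x_0,x)$.
A bar marks the same quantity computed from $\bar P$, and $\rho$, $n$, $\beta$ are defined by \eqref{eq: coverage}.

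\begin{example}[Policies in MDPs]
\label{ex: mdp}
Give each state-action pair a Dirichlet row over its possible outcomes, where an outcome is a reward and a next state.
The initial distribution and the choice of action are known rows.
We discard whatever the policy cannot reach.
\begin{enumerate}
\item In a goal-reaching problem, entering the goal pays $1$. Every stationary policy that terminates almost surely gives a Dirichlet chain.
\item With horizon $H$ and separate rows at each time step, we include time in the state and divide the rewards in $[0,1]$ by $H$. The graph is acyclic, so $\beta=0$.
\item With discount factor $1-1/H$, we send each outcome of each pair to its own known state. With probability $1/H$ this state ends the episode and pays the outcome's reward. Otherwise the chain continues unpaid. Then $V$ is the discounted value divided by $H$.
\end{enumerate}
\end{example}

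\section{Gaussian-Dirichlet dominance for values}

We state the three theorems here and prove them in Sections \ref{sec: proof main}, \ref{sec: proof path} and \ref{sec: proof forest}.

\begin{theorem}[Gaussian vs value dominance]
\label{thm: main}
Every Dirichlet chain with an unknown row satisfies
$$N\Big(\bar V+\beta,\ \frac1{4n}\Big)\ \so\ V\ \ssd\ N\Big(\bar V-\beta,\ \frac1{4n}\Big).$$
Either Gaussian may be replaced by ${\rm Beta}(nm,n(1-m))$ if its mean $m$ lies in $(0,1)$.
\end{theorem}

In particular $|\Exp[V]-\bar V|\le\beta$, and a Chernoff bound gives
$$\Prob\big(|V-\bar V|\ge\beta+t\big)\le2e^{-2nt^2}\qquad\text{for }t\ge0.$$
The right side is Hoeffding's bound for $n$ independent episodes.
In a discounted problem with $\alpha(x)\ge N$ at every pair, the variance and the shift are both at most $H/(4N)$, for any number of states.

\begin{example}[Both constants are sharp]
\label{ex: sharp}
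A single ${\rm Beta}(n/2,n/2)$ row with rewards $0$ and $1$ has $\beta=0$ and ${\rm Var}(V)=1/(4n+4)$.
The constant $1/4$ in the variance therefore cannot be lowered.

For the shift, let $x_0$ terminate with reward $1$ with probability $p\sim{\rm Beta}(k,k/\epsilon)$.
Otherwise it moves to a known state, which terminates unpaid with probability $\epsilon$ and returns to $x_0$ with probability $1-\epsilon$.
Then $V=p/(p+\epsilon(1-p))$, $\bar V=1/2$, $\rho(x_0)=1/(2k)$ and $\beta=1/(8k)$.
As $\epsilon\to0$, $V$ converges in law to $\gamma/(\gamma+k)$ with $\gamma\sim{\rm Gamma}(k,1)$.
By Taylor's theorem this limit has mean $\frac12-\frac1{8k}+o(1/k)$ as $k\to\infty$.
Since $\ssd$ orders the means, the constant in $\beta$ cannot be lowered, whatever variance is allowed.
\end{example}

Theorem \ref{thm: main} holds after every history, so it applies to adaptively collected data.
It bounds the loss of posterior sampling \citep{osband13} in each single episode.

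\begin{corollary}[Posterior ordering and policy selection]
\label{cor: policy}
Consider an MDP with an independent Dirichlet prior, and a finite set $\Pi$ of policies that each induce a Dirichlet chain.
Condition on any history.
Then Theorem \ref{thm: main} holds for every $\pi\in\Pi$ with the posterior parameters.
Let $\pi^*$ maximize $V^\pi$ over $\Pi$, let $\mathbb H$ be its posterior entropy, and let $\tilde\pi$ be an independent draw from its posterior.
Then
$$\Exp\big[V^{\pi^*}-V^{\tilde\pi}\big]\ \le\ 2\,\Exp\big[\beta^{\pi^*}\big]+\sqrt{\tfrac12\,\mathbb H\ \Exp\big[1/n^{\pi^*}\big]}.$$
The same bound holds if $\tilde\pi$ instead maximizes $\bar V^\pi-\beta^\pi$.
\end{corollary}

\begin{proof}
The first claim follows from conjugacy.
For $\lambda>0$ put $\xi_\pi=\lambda(V^\pi-\bar V^\pi-\beta^\pi)-\lambda^2/(8n^\pi)$ and $q_\pi=\Prob(\pi^*=\pi)$.
Theorem \ref{thm: main} gives $\Exp[e^{\xi_\pi}]\le1$, so $\Exp[q_{\pi^*}e^{\xi_{\pi^*}}]\le\sum_\pi q_\pi\Exp[e^{\xi_\pi}]\le1$.
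By Jensen's inequality $\Exp[\xi_{\pi^*}]\le\mathbb H$.
Optimizing over $\lambda$,
$$\Exp\big[V^{\pi^*}\big]\le\Exp\big[\bar V^{\pi^*}+\beta^{\pi^*}\big]+\sqrt{\tfrac12\,\mathbb H\ \Exp\big[1/n^{\pi^*}\big]}.$$
Both choices of $\tilde\pi$ are independent of $P$ given the history.
Hence $\Exp[V^{\tilde\pi}]\ge\Exp[\bar V^{\tilde\pi}-\beta^{\tilde\pi}]\ge\Exp[\bar V^{\pi^*}-\beta^{\pi^*}]$.
\end{proof}

For deterministic policies with $S$ states and $A$ actions, $\mathbb H\le S\log A$ and $\beta^\pi\le S/(4n^\pi)$.
If $K$ episodes of data give $\Exp[1/n^{\pi^*}]\le C/K$, the loss is at most
$$\sqrt{\frac{SC\log A}{2K}}+\frac{SC}{2K}.$$
This is a Bayesian counterpart of the offline rate $\sqrt{SC/K}$ for contextual bandits \citep{rashidinejad21}, and it holds for episodes of any length.

One rarely visited and poorly covered state can make $n$ small.
The next theorem removes this weakness.
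Let $\rho^*$ be the largest value of $\rho$ met during an episode, and let $\kappa$ be its expectation under $\bar P$.
Then
$$\kappa\le\min\Big\{\frac1n,\ \sum_x\frac{\bar d(x)^2}{\alpha(x)}\Big\},$$
so up to a constant $\kappa$ improves on the variances from both Theorem \ref{thm: main} and backward induction.

\begin{theorem}[Dominance with pathwise coverage]
\label{thm: path}
Every Dirichlet chain satisfies
\begin{equation}
\label{eq: mgf}
\log\Exp\big[e^{\lambda(V-\bar V)}\big]\le2\beta|\lambda|+\kappa\lambda^2\qquad\text{for all }\lambda\in\Real,
\end{equation}
and $N(\bar V+5\beta,C\kappa)\so V\ssd N(\bar V-5\beta,C\kappa)$ for a universal constant $C$.

Conversely, suppose that the graph is a tree rooted at $x_0$, and that every unknown row has $\alpha(x)\ge1$ and $\max_y\bar P(x,y)\le2/3$.
Then some assignment of final rewards in $\{0,1\}$ gives ${\rm Var}(V)\ge\kappa/2592$.
\end{theorem}

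By Example \ref{ex: sharp}, independent Dirichlet rows do not in general make $\bar V$ the posterior mean.
A single extra factor in the prior restores this property.

\begin{definition}[Forest-Dirichlet law]
Let $Z(P)=\det(I-P_\Xc)$.
The forest-Dirichlet law with parameter $\alpha$ has density $Z(P)/Z(\bar P)$ with respect to the law in Definition \ref{def: chain}.
We continue to compute $\bar P$, $\bar V$, $\rho$ and $n$ from $\alpha$ as before.
\end{definition}

This is a probability law because $Z$ is positive and affine in each row.
By the matrix-tree theorem, $Z(P)=\sum_F\prod_xP(x,F(x))$, where $F$ ranges over the spanning forests directed towards $\Tc$.
To sample from the law, draw $F$ by running the algorithm of \citet{wilson96} on $\bar P$, add one to each $\alpha(x,F(x))$, and draw independent Dirichlet rows.
On an acyclic graph $Z=1$ and nothing changes.
In an MDP with cycles, the law depends on the policy being evaluated.

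\begin{theorem}[Forest-Dirichlet dominance]
\label{thm: forest}
Let $P$ be forest-Dirichlet with parameter $\alpha$ and at least one unknown row.
\begin{enumerate}
\item After any transition counts $c$ on the unknown rows, the posterior is forest-Dirichlet with parameter $\alpha+c$.
\item For all counts $c$ and all edge rewards, with bounded total or not, the posterior mean of $V$ equals $\bar V$ computed from $\alpha+c$. No other prior on the unknown rows has this property.
\item For total rewards in $[0,1]$, Theorem \ref{thm: main} holds with $\beta$ replaced by $0$.
\item Let $\mu$ be the distribution of the terminal state under $P$, and let $Q\sim{\rm Dirichlet}(n\bar\mu)$. Then $\Exp[f(\mu)]\le\Exp[f(Q)]$ for every continuous convex $f$, with equality if $\rho$ is constant on $\Xc$.
\end{enumerate}
\end{theorem}

In a discounted problem we may use one terminal state for each state-action pair.
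Then $\mu$ is the normalized occupancy measure, and part 4 compares this entire random vector with one Dirichlet vector.

\begin{example}[Rows cannot be shared]
\label{ex: shared}
Take one Dirichlet vector with uniform mean on $m$ categories and total weight $N^{3/2}$.
An episode draws from it $N$ times, records the draws in its state, and pays $1$ if any category repeats.
As $m\to\infty$ we have $\bar V\to0$ and $\Exp[V]\to1-\prod_{i=0}^{N-1}(1+iN^{-3/2})^{-1}$.
The last expression tends to $1$ as $N\to\infty$, although the ratio of visits to weight is only $N^{-1/2}$.
\end{example}

\section{Proof of Theorem \ref{thm: main}}
\label{sec: proof main}

The plan is to verify the criterion of Proposition \ref{prop: criterion} by integrating by parts in every row.
Two occupancy measures appear.
Expanding $V-\bar V$ produces the fixed measure $\bar d$, which is absorbed into $\rho$.
Differentiating $V$ produces the random measure $d$, which is exactly the weight required by the law of total variance.
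The dependence of $v$ on $P$ leaves one extra term per row, and that term turns out to be a covariance of two bounded variables.

We write
$$\delta(x,y)=r(x,y)+v(y)-v(x),\qquad\sigma^2(x)=\sum_yP(x,y)\,\delta(x,y)^2 .$$
The Bellman equation reads $\sum_yP(x,y)\delta(x,y)=0$.
The bound on total reward has two consequences.
Every closed walk has reward zero, since it can be repeated any number of times.
Also, the rewards of all walks from a given state to $\Tc$ lie in one interval of length $1$, since they can all follow the same walk from $x_0$.

\subsection{Sampled vs mean transitions}

Represent each unknown row as $P(x,y)=\gamma_{xy}/\sum_z\gamma_{xz}$, with independent $\gamma_{xy}\sim{\rm Gamma}(\alpha(x,y),1)$.
Let $D_{xy}=\gamma_{xy}\,\partial/\partial\gamma_{xy}$, so that
\begin{equation}
\label{eq: DP}
D_{xy}P(x,z)=P(x,y)\big(\Ind\{z=y\}-P(x,z)\big).
\end{equation}
The first lemma is a form of the Dirichlet Stein identity \citep[see][]{gan17}.

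\begin{lemma}[Dirichlet integration by parts]
\label{lem: parts}
If $F$ is a smooth function of $P$ such that $F$ and $D_{xy}F$ are bounded, then
$$\alpha(x)\,\Exp\big[(P(x,y)-\bar P(x,y))F\big]=\Exp[D_{xy}F].$$
\end{lemma}

\begin{proof}
Integration by parts in $\gamma_{xy}$ gives $\Exp[(\gamma_{xy}-\alpha(x,y))F]=\Exp[D_{xy}F]$.
The boundary terms vanish because $F$ is bounded and $\alpha(x,y)>0$.
The sum $\sum_z\gamma_{xz}$ has mean $\alpha(x)$ and is independent of $P$, so $\Exp[\gamma_{xy}F]=\alpha(x)\Exp[P(x,y)F]$.
\end{proof}

\begin{lemma}[Dependence through cycles]
\label{lem: cycles}
For an unknown row $x$, an edge $(x,y)$ and any state $z$,
$$D_{xy}v(z)=G(z,x)P(x,y)\delta(x,y)\in[-1,1].$$
The quantity $b(x)=\sum_yD_{xy}v(y)$ satisfies $|b(x)|\le1/4$, and $b(x)=0$ if $x$ lies on no cycle.
\end{lemma}

\begin{proof}
Apply $D_{xy}$ to the Bellman equation and use \eqref{eq: DP}.
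The vector $(I-P_\Xc)D_{xy}v$ has the entry $P(x,y)\delta(x,y)$ at $x$ and zeros elsewhere.
This proves the formula.

Let $\ell_z$ be the probability under $P$ of reaching $x$ from $z$, with $\ell_x=1$.
Then $G(z,x)=\ell_zG(x,x)$ and $1/G(x,x)=\sum_yP(x,y)(1-\ell_y)$.
Hence
$$w_y=G(x,x)P(x,y)(1-\ell_y)$$
is a probability vector. It is the law of the last step out of $x$.
Let $u_y$ be the expected total reward from $x$, given that the first step goes to $y$ and the chain never returns to $x$.
If $\ell_y=1$, put $u_y=v(x)$.
Since closed walks earn nothing, $r(x,y)+v(y)=\ell_yv(x)+(1-\ell_y)u_y$.
Therefore $\delta(x,y)=(1-\ell_y)(u_y-v(x))$, and
$$D_{xy}v(z)=\ell_z\,w_y\,(u_y-v(x)).$$
The Bellman equation becomes $v(x)=\sum_yw_yu_y$.
The $u_y$ lie in an interval of length $1$, so $|D_{xy}v(z)|\le1$.

Finally, $b(x)=\sum_yw_y\ell_y(u_y-v(x))$ is the covariance of $\ell_y$ and $u_y$ under $w$.
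Each has variance at most $1/4$, so $|b(x)|\le1/4$.
If $x$ lies on no cycle, then $\ell_y=0$ for all its successors.
\end{proof}

\subsection{Sampled vs mean value}

The next lemma is the law of total variance for Markov chains \citep{sobel82,azar13}.

\begin{lemma}[Total variance]
\label{lem: variance}
For every $P$ and every state $z$, $\sum_xG(z,x)\sigma^2(x)\le1/4$.
Moreover $\sum_xd(x)\sigma^2(x)\le V(1-V)$.
\end{lemma}

\begin{proof}
Run the chain $P$ from $z$.
The total reward minus $v(z)$ is the sum of the terms $\delta$ along the episode.
These are bounded martingale differences, and the episode has finite expected length.
So $\sum_xG(z,x)\sigma^2(x)$ is the variance of the total reward.
That reward lies in an interval of length $1$. For $z=x_0$ it lies in $[0,1]$ and has mean $V$.
\end{proof}

\begin{lemma}[An identity for the value]
\label{lem: identity}
With sums over the unknown rows, let
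$$B=\sum_x\rho(x)b(x),\qquad\tau=\sum_x\rho(x)d(x)\s^2(x).$$
Then $|B|\le\beta$ and $0\le\tau\le V(1-V)/n$, and every smooth $g$ satisfies
\begin{equation}
\label{eq: identity}
\Exp\big[(V-\bar V)g(V)\big]=\Exp\big[B\,g(V)+\tau\,g'(V)\big].
\end{equation}
\end{lemma}

\begin{proof}
The bounds follow from Lemmas \ref{lem: cycles} and \ref{lem: variance}.
Put
$$e(x)=\sum_y\big(P(x,y)-\bar P(x,y)\big)\big(r(x,y)+v(y)\big),$$
which vanishes on known rows.
Subtracting the Bellman equations for $P$ and $\bar P$ gives $v-\bar v=e+\bar P_\Xc(v-\bar v)$, so
$$V-\bar V=\sum_x\bar d(x)e(x).$$
Apply Lemma \ref{lem: parts} to $F=(r(x,y)+v(y))g(V)$, whose derivative is bounded by Lemma \ref{lem: cycles}.
Summing over $y$,
$$\alpha(x)\,\Exp[e(x)g(V)]=\Exp\Big[b(x)g(V)+g'(V)\,d(x)\sum_yP(x,y)\big(r(x,y)+v(y)\big)\delta(x,y)\Big].$$
The inner sum equals $\sigma^2(x)$ by the Bellman equation.
Multiplying by $\rho(x)$ and summing over $x$ gives \eqref{eq: identity}.
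\end{proof}

For $g\ge0$ and $g'\ge0$, Lemma \ref{lem: identity} yields
\begin{equation}
\label{eq: onesided}
\Exp\big[(V-\bar V-\beta)g(V)\big]\le\frac1n\,\Exp\big[V(1-V)g'(V)\big].
\end{equation}
Proposition \ref{prop: criterion} now gives the upper comparisons in Theorem \ref{thm: main}.
For the lower comparisons, negate all rewards and add $1$ on each edge into $\Tc$.
This gives a Dirichlet chain with value $1-V$ and the same $n$ and $\beta$. \qed

\section{Proof of Theorem \ref{thm: path}}
\label{sec: proof path}

We bound $\tau$ by the probabilities of reaching poorly covered states.
Each such probability is itself the value of a well covered chain, so \eqref{eq: onesided} controls it.

\subsection{Upper bound}

Fix $\lambda>0$, and suppose first that $\max_x\rho(x)\le2/\lambda$.
For $s>0$, let $U_s$ be the probability under $P$ that $\rho^*>s$. Then $\kappa=\int_0^\infty\bar U_s\,ds$.
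Applying Lemma \ref{lem: variance} from the first state with $\rho>s$ gives
\begin{equation}
\label{eq: tau}
\tau=\int_0^{2/\lambda}\sum_{x:\,\rho(x)>s}d(x)\sigma^2(x)\,ds\le\frac14\int_0^{2/\lambda}U_s\,ds .
\end{equation}

We claim that
\begin{equation}
\label{eq: hitting}
\log\Exp\big[e^{U_s/(2s)}\big]\le(\bar U_s+\beta)/s .
\end{equation}
If $\rho(x_0)>s$, then $U_s=1$ and the claim is clear.
Otherwise, make the states with $\rho>s$ terminal, pay $1$ for entering them and nothing else, and discard unreachable states.
The new chain has value $U_s$.
Its mean occupancies are no larger than before, so its ratios are at most $s$ and its shift is at most $\beta$.
For $0\le\theta\le1/(2s)$, \eqref{eq: onesided} with $g(u)=e^{\theta u}$ gives
$$\Exp\big[(U_s-\bar U_s-\beta)e^{\theta U_s}\big]\le\tfrac12\,\Exp\big[U_se^{\theta U_s}\big].$$
Thus $\frac{d}{d\theta}\log\Exp[e^{\theta U_s}]\le2(\bar U_s+\beta)$, and integrating proves \eqref{eq: hitting}.

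Let $\Exp_\lambda$ be expectation under the law of $P$ reweighted by $e^{\lambda V}$.
Let $L$ be the relative entropy of this law with respect to the original one.
The variational formula for relative entropy and \eqref{eq: hitting} give $\Exp_\lambda[U_s]\le2sL+2(\bar U_s+\beta)$.
Now use \eqref{eq: identity} with $g(u)=e^{\lambda u}$, followed by \eqref{eq: tau}:
$$\Exp_\lambda[V-\bar V]\le\beta+\frac\lambda4\int_0^{2/\lambda}\big(2sL+2\bar U_s+2\beta\big)\,ds=2\beta+\frac L\lambda+\frac{\lambda\kappa}2 .$$
Since $\log\Exp[e^{\lambda(V-\bar V)}]=\lambda\Exp_\lambda[V-\bar V]-L$, the entropy cancels and
\begin{equation}
\label{eq: truncated}
\log\Exp\big[e^{\lambda(V-\bar V)}\big]\le2\beta\lambda+\kappa\lambda^2/2 .
\end{equation}

In general, replace each row with $\rho(x)>2/\lambda$ by a known jump to a new terminal state, and discard unreachable states.
Let the jump pay the largest reward of any walk from $x$ to $\Tc$.
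The result is a Dirichlet chain whose ratios are at most $2/\lambda$ and whose $\beta$ and $\kappa$ are no larger than before.
Its value $V'$ satisfies $V'\ge V$ and
$$\bar V'\le\bar V+\bar U_{2/\lambda}\le\bar V+\lambda\kappa/2,$$
by Markov's inequality.
Applying \eqref{eq: truncated} to $V'$ proves \eqref{eq: mgf} for $\lambda>0$.
The chain with value $1-V$ handles $\lambda<0$.

To deduce dominance, put $X=V-\bar V$ and $Y={\rm sign}(X)(|X|-2\beta)_+$.
By \eqref{eq: mgf}, $\Prob(|Y|>t)\le2e^{-t^2/(4\kappa)}$.
So $Y-\Exp[Y]$ is sub-Gaussian with parameter a universal multiple of $\sqrt\kappa$.
We use \citet[Lemma 19]{tarbouriech23}: if $W$ is centered and $s$-sub-Gaussian, then $N(0,(3.6s)^2)\so W$.
This applies to both $\pm(Y-\Exp[Y])$.
Finally $|X-Y|\le2\beta$ and $|\Exp[X]|\le\beta$, so $X$ differs from $Y-\Exp[Y]$ by at most $5\beta$.

\subsection{Lower bound on trees}

Along each path from $x_0$, mark the first unknown row.
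After that, mark each state whose ratio $\rho$ exceeds $36$ times that of the last marked state.
Put $m(x)=\bar d(x)\rho(x)$, and let $M$ be the sum of $m$ over the marked states.
In every episode, $\rho^*$ is at most $36$ times the sum of $\rho$ over the marked states visited. Hence $\kappa\le36M$.

Call a marked state $x$ \emph{good} if the mean chain started at $x$ reaches another marked state with probability at most $1/18$.
If $x$ is not good, the sum of $m$ over its nearest marked descendants is at least $2m(x)$.
These sets of descendants are disjoint.
So the good states contribute at least $M/2\ge\kappa/72$ to $M$.

Label the edges out of each marked state by $0$ and $1$, so that each label has probability at least $1/3$ under $\bar P$.
This is possible because no edge has probability above $2/3$.
At the end of an episode, pay the label of the edge taken at its last marked state, or $0$ if there is none.

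Let $x$ be good and let $y\sim\bar P(x,\cdot)$.
The label of $(x,y)$ has standard deviation at least $\sqrt2/3$.
Under $\bar P$ the final reward differs from this label with probability at most $1/18$.
So $r(x,y)+\bar v(y)$ is within $\sqrt2/6$ of the label in $L^2$, and its variance is at least $1/18$.

On a tree, independence of the rows gives
$$\Exp[V\mid P(x,\cdot)]=\bar V+\bar d(x)\sum_y\big(P(x,y)-\bar P(x,y)\big)\big(r(x,y)+\bar v(y)\big).$$
For good $x$, this has variance at least $\bar d(x)^2/(18(\alpha(x)+1))\ge m(x)/36$.
After centering, these conditional expectations are projections of $V$ onto orthogonal subspaces.
Summing over the good states gives ${\rm Var}(V)\ge\kappa/2592$. \qed

\section{Proof of Theorem \ref{thm: forest}}
\label{sec: proof forest}

In this section $\Exp_0$ denotes expectation under independent Dirichlet rows, so that $\Exp[F]=\Exp_0[ZF]/Z(\bar P)$.
The factor $Z$ clears the denominator in Cramer's rule.
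\citet{derezinski19} use the same device to remove the bias in the inverse of a subsampled matrix.
Part 1 is immediate, because the likelihood multiplies the density by $\prod P(x,y)^{c(x,y)}$.

\subsection{Posterior mean vs certainty equivalence}

The value is linear in the expected edge counts:
$$V=\sum_{x,y}r(x,y)\,d(x)P(x,y).$$
By Cramer's rule, $Zd(x)$ is a cofactor of $I-P_\Xc$ that omits row $x$.
Hence $Zd(x)P(x,y)$ is affine in each row, and its expectation under $\Exp_0$ is its value at $\bar P$.
This gives $\Exp[V]=\bar V$. By part 1 the same holds after any counts.

For uniqueness, take any prior with the property in part 2.
Write $\Exp_c$ for its posterior expectation after counts $c$, and $\bar d_c,\bar P_c$ for the quantities computed from $\alpha+c$.
Rewarding a single edge gives $\Exp_c[d(x)P(x,y)]=\bar d_c(x)\bar P_c(x,y)$.
Summing over $y$ gives $\Exp_c[d(x)]=\bar d_c(x)$.
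If $c'$ adds one observation of $(x,y)$ to $c$, Bayes' rule says that $\Exp_c[d(x)P(x,y)]=\Exp_c[P(x,y)]\,\Exp_{c'}[d(x)]$.
Therefore
$$\Exp_c[P(x,y)]=\frac{\bar d_c(x)\bar P_c(x,y)}{\bar d_{c'}(x)} .$$
These predictive probabilities determine every moment of the prior, and so determine the prior. This proves part 2.

For part 3, Jacobi's formula and \eqref{eq: DP} give
$$D_{xy}Z=-Z\,P(x,y)\Big(G(y,x)-\sum_zP(x,z)G(z,x)\Big).$$
Consequently
$$\sum_y\big(r(x,y)+v(y)\big)D_{xy}Z=-Z\sum_yP(x,y)G(y,x)\delta(x,y)=-Z\,b(x).$$
Repeat the proof of Lemma \ref{lem: identity} under $\Exp_0$, with $F$ multiplied by the polynomial $Z$.
The new term cancels $b(x)$ exactly, leaving $\Exp[(V-\bar V)g(V)]=\Exp[\tau g'(V)]$.
Proposition \ref{prop: criterion} then applies as before, with no shift.

\subsection{Forest-Dirichlet vs Dirichlet}

We lower the weights until they form a flow, and then reverse time.
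The first step uses a known monotonicity property \citep[see][]{letac18}, whose short proof we include.

\begin{lemma}[More weight vs less weight]
\label{lem: weight}
Fix a positive probability vector $p$, and let $Q_a\sim{\rm Dirichlet}(ap)$ and $Q_\infty=p$.
If $F$ is bounded and convex on the open simplex, then $\Exp[F(Q_a)]$ is non-increasing in $a\in(0,\infty]$.
\end{lemma}

\begin{proof}
Jensen's inequality handles $a=\infty$.
For $a'<a<\infty$, write $\gamma=\gamma'+\gamma''$, where $\gamma'$ and $\gamma''$ have independent Gamma entries with shapes $a'p$ and $(a-a')p$.
Then $\Exp[\gamma'\mid\gamma]=(a'/a)\gamma$.
Extend $F$ to a convex function that is homogeneous of degree one. Then
$$a'\,\Exp[F(Q_{a'})]=\Exp[F(\gamma')]\ge(a'/a)\,\Exp[F(\gamma)]=a'\,\Exp[F(Q_a)].$$
\end{proof}

\begin{lemma}[Time reversal; \citealp{sabot11,st11}]
\label{lem: reversal}
Let a finite strongly connected directed graph carry positive edge weights $w$, with equal incoming and outgoing weight at each vertex.
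Let $P$ have independent rows $P(x,\cdot)\sim{\rm Dirichlet}(w(x,\cdot))$, and let $\nu$ be its stationary distribution.
Then the reversed kernel $\check P(y,x)=\nu(x)P(x,y)/\nu(y)$ has independent rows $\check P(y,\cdot)\sim{\rm Dirichlet}(w(\cdot,y))$.
\end{lemma}

Both $Z$ and $Z\mu$ are affine in each row.
So $Zf(\mu)$, as a perspective of $f$, is convex in each row.
Replace the rows one at a time, known rows included, by Dirichlet rows with parameters
$$w(x,y)=n\,\bar d(x)\bar P(x,y).$$
This keeps $\bar P$ fixed, and $n\bar d(x)\le\alpha(x)$ by the definition of $n$.
By Lemma \ref{lem: weight}, $\Exp_0[Zf(\mu)]$ can only increase. If $\rho$ is constant, nothing changes.

Now add a vertex $\partial$.
Join each $z\in\Tc$ to $\partial$ with weight $n\bar\mu(z)$, and join $\partial$ to $x_0$ with weight $n$.
The weights are balanced at every vertex, because $\bar d$ is the occupancy measure of $\bar P$.
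A stationary measure of the extended chain is $d$ on $\Xc$, $\mu$ on $\Tc$ and $1$ at $\partial$.
Hence $\check P(\partial,\cdot)=\mu$.
Also $\check P_\Xc$ is similar to the transpose of $P_\Xc$, so $Z=\det(I-\check P_\Xc)$ is a function of the other rows of $\check P$.
By Lemma \ref{lem: reversal}, $\mu$ is ${\rm Dirichlet}(n\bar\mu)$ and independent of $Z$.
With the weights $w$ we therefore have $\Exp_0[Zf(\mu)]=Z(\bar P)\,\Exp[f(Q)]$.
Dividing by $Z(\bar P)$ proves part 4. \qed

\end{document}
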